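\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\M{\mathbb{M}}
\def\C{\mathcal{C}}
\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}
\def\sA{{\mathsf A}}
\def\sZ{{\mathsf Z}}
\def\sD{{\mathsf D}}
\def\sK{{\mathsf K}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{High-Resolution Theory of Finite Model Approximations for Partially Observed Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much is lost when a partially observed Markov decision process (POMDP) is controlled with only $N$ memory states. For a POMDP with $d+1$ hidden states, we show that the excess discounted cost of the best $N$-state controller, multiplied by $N^{2/d}$, converges, and we compute the limit. It is Zador's quantization coefficient of the occupation measure of the optimal belief process, in the metric given by the Hessian of the value function. Neither smoothness of the value function nor filter stability is assumed. The main hypothesis is that the Fourier transform of the law of the log-likelihood ratios vanishes at infinity. For two hidden states, we prove that this hypothesis exactly describes the observation channels for which the formula always holds. We also establish the formula for the average cost criterion when the transition matrices are positive and the log-likelihood ratios have a density.
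\end{abstract}

\section{Introduction}

An optimal controller for a POMDP stores the conditional law of the hidden state, and this belief ranges over a continuum even when the state space is finite. Saldi, Y\"uksel, and Linder \cite{SYL} proved that quantizing the belief and action spaces gives asymptotically optimal finite models. They also pointed out that rates of convergence are hard to obtain, that the true cost of the resulting policies is intractable, and that their method does not reach the average cost.

In source coding, the question that follows such a convergence theorem is answered by high-resolution theory. Zador's theorem \cite{Zador,GL} gives the exact asymptotic error of the best $N$-point quantizer for each source, and its proof shows where to put the points. Here we prove the corresponding theorem for POMDPs. The difficulty is that there is no fixed source. A controller with $N$ states must compute its next belief from the quantized one. The input of the quantizer therefore depends on the quantizer itself, at the scale of its own cells, and a designer may try to steer the updated beliefs toward the codewords.

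The closest earlier results are the following. (i) Under Lipschitz and contraction conditions on the belief kernel, the loss of a quantized belief model is at most proportional to the diameter of its bins \cite[Theorem 4.1]{KYsurvey}; see \cite{DKY} for the average cost. With $d+1$ hidden states this gives $O(N^{-1/d})$. These policies, like those of \cite{SYL}, still run the exact filter. (ii) Near optimality of finite memory is shown in \cite{YB} for finite-state controllers and in \cite{KY} for finite windows. Reference \cite{KES} gives a Fano-type lower bound on the loss of finite-memory controllers, shows that it is tight in a tracking example, and bounds the loss of a recursive belief quantizer. Hypothesis testing with finite memory is solved in \cite{HC}. None of these works gives the asymptotic loss of a general POMDP. (iii) High-resolution formulas are known for one-stage problems: the approximation of smooth convex bodies \cite{Gruber}, quantization with smooth Bregman divergences \cite{BP}, and, closest to our setting, the quantization of the prior in a hypothesis test \cite{VV}. Reference \cite{VBMP} treats memoryless quantization of the observations of a hidden Markov process. In these problems the quantizer is not inside a feedback loop. (iv) The exponent $2/d$ comes from the theorem of Dudley and of Bronshtein and Ivanov \cite{Dudley,BI}, and it also governs channel degrading \cite{KT}. Conditions on characteristic functions have long been used to study quantization noise \cite{SS}.

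\textbf{Contributions of the paper.} (i) We prove that the optimal discounted cost $J_N$ over $N$-state controllers satisfies
\[
\lim_{N\to\infty}N^{2/d}(J_N-J^*)=\frac{\kappa_d}{2}\biggl(\int\det(-\nabla^2V)^{\frac1{d+2}}f^{\frac d{d+2}}\,dz\biggr)^{\frac{d+2}{d}},
\]
where $V$ is the value function, $f$ is the occupation density of the optimal belief process, and $\kappa_d$ is Zador's constant (Theorem~\ref{thm:main}). The lower bound covers all randomized controllers, and deterministic ones attain it. The theorem allows channels for which the updated belief is confined to a curve. (ii) We prove the same formula for the average cost (Theorem~\ref{thm:avg}). (iii) We identify when steering is possible. For two hidden states, every channel that violates our Fourier condition admits a POMDP in which finite-state controllers do strictly better than the formula (Theorem~\ref{thm:conv}).

Section~\ref{sec:model} describes the model and states the main result. Sections~\ref{sec:cont}--\ref{sec:quant} develop its three ingredients, and Section~\ref{sec:proof} combines them for the two cost criteria. Section~\ref{sec:conv} proves necessity. Examples are given in Section~\ref{sec:ex} and open cases in Section~\ref{sec:conc}.

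\section{Partially Observed Markov Decision Processes}\label{sec:model}

\subsection{The Model and Its Belief-MDP}

We consider a POMDP with state space $\sX=\{0,\ldots,d\}$, $d\ge1$, action space $\sA$, Borel observation space $\sY$, transition matrices $P_a$, observation channel $r(\,\cdot\,|x)$, and one-stage cost $c:\sX\times\sA\to[0,\infty)$. The set $\sZ$ of probability vectors on $\sX$ is identified with a simplex in $\R^d$ through $(z(1),\ldots,z(d))$. Its interior is $\sZ^\circ$.

The initial belief $z_0$ has law $\xi$ and is known to the controller, and $x_0$ has conditional law $z_0$. A prior followed by a first observation is a special case. After the action $a_t$, the state $x_{t+1}$ is drawn from $P_{a_t}(x_t,\cdot\,)$, and the controller observes $y_{t+1}\sim r(\,\cdot\,|x_{t+1})$. For $\beta\in(0,1)$, the cost of a policy $\pi$ is $J(\pi)=\E\sum_{t\ge0}\beta^tc(x_t,a_t)$. Its infimum over all policies is $J^*$.

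The following conditions are in force throughout.

\begin{assumption}\label{as:1}\leavevmode
\begin{itemize}
\item[(a)] $\sA$ is a compact metric space, and $c(x,a)$ and $P_a$ are continuous in $a$.
\item[(b)] No $P_a$ has a zero column, the measures $r(\,\cdot\,|x)$ are mutually absolutely continuous, and $\xi(\sZ^\circ)=1$.
\end{itemize}
\end{assumption}

Let $z_t$ be the conditional law of $x_t$ given everything the controller has seen and done up to time $t$. Then $z_{t+1}=F(z_t,a_t,y_{t+1})$, where $F$ is the Bayes update, and $z_t\in\sZ^\circ$ by (b). Define
\[
\Lambda(z)=\Bigl(\log\frac{z(x)}{z(0)}\Bigr)_{x=1}^d,\qquad L(y)=\Bigl(\log\frac{dr(\,\cdot\,|x)}{dr(\,\cdot\,|0)}(y)\Bigr)_{x=1}^d .
\]
The map $\Lambda:\sZ^\circ\to\R^d$ is a diffeomorphism with Lipschitz inverse. In these coordinates an observation acts by translation:
\begin{equation}\label{eq:trans}
\Lambda(F(z,a,y))=\Lambda(zP_a)+L(y).
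\end{equation}
Let $\nu_x$ be the law of $L$ under $r(\,\cdot\,|x)$, and put $\nu=\nu_0$.

The belief-MDP has cost $\tilde c(z,a)=\sum_xz(x)c(x,a)$ and a weakly continuous transition kernel $\eta$ \cite{SYL}. Its value function satisfies
\[
V(z)=\min_aQ(z,a),\qquad Q(z,a)=\tilde c(z,a)+\beta\int V\,d\eta(\,\cdot\,|z,a),
\]
where $Q$ is continuous, and $J^*=\int V\,d\xi$. The functions $V$ and $Q(\,\cdot\,,a)$ are concave and Lipschitz, being infima of uniformly bounded affine functions. Telescoping gives, for every policy,
\begin{equation}\label{eq:gap}
J(\pi)-J^*=\sum_{t\ge0}\beta^t\gamma_t,\qquad\gamma_t\coloneqq\E[Q(z_t,a_t)-V(z_t)]\ge0.
\end{equation}
Fix a measurable minimizer $a^*(z)$ of $Q(z,\cdot\,)$, and let $\{z_t^*\}$ be the belief process it generates. Its occupation measure is $\mu^*=\sum_t\beta^t\Pr\{z_t^*\in\cdot\,\}$.

\subsection{Finite-State Controllers and the Main Result}

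An \emph{$N$-state controller} has a memory $m_t\in\{1,\ldots,N\}$ and three time-invariant stochastic kernels. They generate $m_0$ from $z_0$, $a_t$ from $m_t$, and $m_{t+1}$ from $(m_t,a_t,y_{t+1})$. The controller is \emph{deterministic} if all three are maps. Let $J_N$ be the infimum of the cost over $N$-state controllers.

A finite measure on $\R^d$ is a \emph{Rajchman measure} if its Fourier transform tends to zero at infinity. The property is preserved under limits in total variation. It also passes to any finite measure that is absolutely continuous with respect to the given one, since the density can be approximated in $L^1$ by trigonometric polynomials. In particular, Rajchman measures have no atoms. Measures with a Lebesgue density are Rajchman, and so are many singular measures.

\begin{assumption}\label{as:2}\leavevmode
\begin{itemize}
\item[(a)] Either (i) $\nu$ has a Lebesgue density, or (ii) $\nu$ is Rajchman and $\{P_a:a\in\sA\}$ is a finite set of invertible matrices.
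\item[(b)] For $\mu^*$-almost every $z$, all minimizers $a$ of $Q(z,\cdot\,)$ have the same matrix $P_a$.
\end{itemize}
\end{assumption}

Part (b) holds if the optimal action is almost surely unique. It also holds in every estimation problem, where $P_a$ does not depend on $a$.

Let $\varphi$ be a finite convex function on $\R^d$. By Alexandrov's theorem it has a Hessian $H(z)$ at almost every $z$. For a finite measure $\mu$ on $\sZ$ whose absolutely continuous part has density $f$, set
\begin{equation}\label{eq:C}
\C(\varphi,\mu)=\frac{\kappa_d}2\biggl(\int_\sZ(\det H)^{\frac1{d+2}}f^{\frac d{d+2}}\,dz\biggr)^{\frac{d+2}d},\qquad
\kappa_d=\lim_{n\to\infty}n^{2/d}\min_{q_1,\ldots,q_n}\int_{[0,1]^d}\min_j|z-q_j|^2dz .
\end{equation}
For example, $\kappa_1=1/12$ and $\kappa_2=5/(18\sqrt3)$ \cite{GL}. The area formula gives $\int_\sZ\det H<\infty$, so $\C(\varphi,\mu)$ is finite by H\"older's inequality. We extend $-V$ to a Lipschitz convex function on $\R^d$.

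\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2},
\[
\lim_{N\to\infty}N^{2/d}(J_N-J^*)=\C(-V,\mu^*).
\]
The limit is the same if only deterministic controllers are allowed.
\end{theorem}

When the limit $\C$ is positive, Theorem~\ref{thm:main} says that the smallest $\varepsilon$-optimal controller has $(1+o(1))(\C/\varepsilon)^{d/2}$ states. The proof distributes these states over the belief space with density proportional to the integrand in (\ref{eq:C}).

From now on $\delta=N^{-1/d}$, and $C$ denotes constants that do not depend on $N$. The symbols $O_P$ and $o_P$ denote orders in probability. A sequence of functions $\psi_N:\sZ\to\R$ is called \emph{regular} if $|\psi_N|\le C$ and $\psi_N$ is $C/\delta$-Lipschitz. Such functions can resolve individual quantization cells.

\section{Continuity Properties of Belief-MDPs}\label{sec:cont}

In this section Assumption~\ref{as:2} holds, and the process is generated by policies $\pi_N$ with $J(\pi_N)\to J^*$.

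\subsection{Convergence of Nearly Optimal Belief Processes}

\begin{lemma}\label{lem:tv}
For each $t$, the law of $(z_0,\ldots,z_t)$ converges in total variation to that of $(z_0^*,\ldots,z_t^*)$.
\end{lemma}

\begin{proof}
For $z\in\sZ^\circ$, the map $a\mapsto\eta(\,\cdot\,|z,a)$ is continuous in total variation. In case (i) this follows from (\ref{eq:trans}) and the continuity of translations in $L^1$. In case (ii) the map is locally constant. By compactness of $\sA$ and Assumption~\ref{as:2}-(b),
\[
\omega(z,s)\coloneqq\sup\bigl\{\|\eta(\,\cdot\,|z,a)-\eta(\,\cdot\,|z,a^*(z))\|_{TV}:Q(z,a)-V(z)\le s\bigr\}
\]
tends to zero as $s\downarrow0$ for $\mu^*$-almost every $z$.

The claim is trivial for $t=0$. Suppose it holds for $t$. Adding the next coordinate increases the distance between the two laws by at most $\E\,\omega(z_t,s)+2\gamma_t/s$. By (\ref{eq:gap}) and the induction hypothesis, this tends to $\E\,\omega(z_t^*,s)$. Now let $s\downarrow0$.
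\end{proof}

\subsection{Smoothing by the Bayes Update}

Fix a $\sigma$-compact Lebesgue null set $S\subset\sZ^\circ$ that carries the singular part of $\mu^*$, and let
\begin{equation}\label{eq:tau}
\tau=\inf\{t:z_t\notin S\}.
\end{equation}
The next lemma rules out steering. After time $\tau$, moving the belief by $O(\delta)$ has asymptotically no effect on the distribution of the next belief, even at scale $\delta$.

\begin{lemma}\label{lem:smooth}
Fix $t\ge1$ and $K>0$. For each $N$, let $b$ be a $\sZ^\circ$-valued random variable determined by the controller's history at time $t-1$. Put
\[
u=F(b,a_{t-1},y_t),\qquad\mathcal E=\{\tau<t,\ |\Lambda(u)-\Lambda(z_t)|\le K\delta\}.
\]
Then $\E[\psi_N(u)-\psi_N(z_t);\mathcal E]\to0$ for every regular sequence $\psi_N$.
\end{lemma}

\begin{proof}
Put $w=\Lambda(z_{t-1}P_{a_{t-1}})$ and $w'=\Lambda(bP_{a_{t-1}})$. By (\ref{eq:trans}), $\Lambda(u)-\Lambda(z_t)=w'-w$. Hence, given $x_t=x$, the vector $L(y_t)$ has law $\nu_x$ and is independent of $(w,w',1_{\mathcal E})$. Let $\sigma$ and $\sigma'$ be the laws of $w$ and $w'$ restricted to the event $\mathcal E\cap\{x_t=x\}$. They are coupled at distance at most $K\delta$. With $g=\psi_N\circ\Lambda^{-1}$, it suffices to show that
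\begin{equation}\label{eq:conv}
\int g\,d\bigl((\sigma'-\sigma)*\nu_x\bigr)\to0 .
\end{equation}
In case (i), the absolute value of the integral is at most
\begin{equation}\label{eq:ac}
C\sup_{|v|\le K\delta}\|\nu_x(\,\cdot-v)-\nu_x\|_{TV},
\end{equation}
which tends to zero.

Consider case (ii). The law of each $z_s^*$ is absolutely continuous outside $S$. For each of the finitely many matrices and each $y$, the map $F(\,\cdot\,,a,y)$ is a diffeomorphism onto its image, so preimages of null sets are null. It follows that the law of $z^*_{t-1}$, restricted to the event that the optimal process has left $S$ before time $t$, is absolutely continuous. By Lemma~\ref{lem:tv}, after discarding an arbitrarily small mass from the coupling, we may assume for large $N$ that $\sigma$ has a density bounded by $C$ and is supported in a fixed ball. At a similarly small cost we restrict $\nu_x$ to a ball; it remains Rajchman. We may then multiply $g$ by a fixed cutoff, so that $\|g\|_2\le C$.

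Let $k$ be an even Schwartz function with $\hat k=1$ on the unit ball, and write $k_s=s^{-d}k(\,\cdot\,/s)$. For $R>1$, put $\zeta=k_{\delta/R}-k_{R\delta}$ and decompose
\[
g=(g-g*k_{\delta/R})+g*k_{R\delta}+g*\zeta .
\]
The first term is bounded by $C/R$, and the second is $C/(R\delta)$-Lipschitz. Together they contribute at most $C(1+K)/R$ to (\ref{eq:conv}), with $C$ independent of $R$.

Because of the coupling, both $\sigma$ and $\sigma'$ give mass at most $C\delta^d$ to every ball of radius $\delta$. For fixed $R$, the function $\zeta*(\sigma'-\sigma)$ is therefore bounded in $L^\infty$ and in $L^1$, and hence in $L^2$, uniformly in $N$. Its Fourier transform vanishes on $\{|\omega|\le1/(R\delta)\}$. By Plancherel's theorem, the third term contributes at most
\[
\|g\|_2\,\|\zeta*(\sigma'-\sigma)\|_2\sup_{|\omega|\ge1/(R\delta)}|\hat\nu_x(\omega)|,
\]
which tends to zero. Letting $R\to\infty$ proves (\ref{eq:conv}).
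\end{proof}

\section{Finite Model Approximations}\label{sec:finite}

For a finite convex function $\varphi$ on $\R^d$, fix a Borel selection $\nabla\varphi$ of subgradients and define the Bregman divergence
\[
B(z,q)=\varphi(z)-\varphi(q)-\nabla\varphi(q)\cdot(z-q)\ge0.
\]
Let $\sD$ be the dense set of points of $\sZ^\circ$ at which $\varphi$ is differentiable. In this section $\varphi=-V$, and only Assumption~\ref{as:1} is used.

\subsection{The Loss of a Finite-State Controller}

We show that every controller, however it was designed, can be read as a recursive quantizer of beliefs. Fix an $N$-state controller with loss $\Delta=J-J^*$. Let $S\subset\sZ^\circ$ be any Borel set, and define $\tau$ by (\ref{eq:tau}). Put $I_t=(m_t,z_t)$ for $t<\tau$ and $I_t=m_t$ for $t\ge\tau$. Thus $I_t$ retains the exact belief until time $\tau$, and $I_t=m_t$ always if $S=\emptyset$.

For $\rho\in(0,1]$, let $\M[U_t]=\sum_t(\rho\beta)^t\E[U_t]$. This is integration against a finite measure on pairs consisting of a time and an outcome. Conditioning under $\M$ does not reveal the time. Let $b(i)$ be the $\M$-conditional law of $x_t$ given $I_t=i$, and define
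\[
b_t=b(I_t),\qquad u_0=z_0,\qquad u_{t+1}=F(b_t,a_t,y_{t+1}).
\]
We regard $u_t$ as the input of the quantizer and $b_t$ as its output. Both lie in $\sZ^\circ$. We have $b_t=z_t$ for $t<\tau$, and so $u_t=z_t$ for $t\le\tau$. For $t\ge\tau$, $b_t$ is one of the points $b(1),\ldots,b(N)$.

\begin{lemma}\label{lem:loss}\leavevmode
\begin{itemize}
\item[(a)] $\M[z_t|u_t]=u_t$ and $\M[u_t|I_t]=b_t$.
\item[(b)] If $\rho=1$, then $\Delta=\M[Q(b_t,a_t)-V(u_t)]$.
\item[(c)] If $\rho<1$, then $\M[B(u_t,b_t)]\le\Delta$ and $\M[B(z_t,u_t)]\le\Delta/(1-\rho)$.
\end{itemize}
\end{lemma}

\begin{proof}
Time-invariant kernels generate $a_t$ from $I_t$ and $I_{t+1}$ from $(I_t,a_t,y_{t+1})$. Hence, under $\M$, the law of $x_t$ given $(I_t,a_t)$ is $b_t$, and the law of $x_{t+1}$ given $(I_t,a_t,y_{t+1},I_{t+1})$ is $u_{t+1}$. The law of $x_t$ given the time and the whole history is $z_t$. The tower property, together with $u_0=z_0$, gives (a). The same facts give
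\[
\M[Q(b_t,a_t)]=\M[c(x_t,a_t)]+\rho^{-1}\bigl(\M[V(u_t)]-J^*\bigr).
\]
This equation also holds with $z_t$ in place of both $b_t$ and $u_t$. Subtracting the two, we obtain
\begin{equation}\label{eq:id}
\M[Q(b_t,a_t)-V(u_t)]=\sum_s(\rho\beta)^s\gamma_s+\frac{1-\rho}\rho\,\M[V(u_t)-V(z_t)].
\end{equation}
For $\rho=1$, this and (\ref{eq:gap}) give (b).

Let $\rho<1$, and let $\alpha_j(x)$ be the cost of the controller started from state $x$ and memory $j$. Then $\sum_xz(x)\alpha_j(x)\ge V(z)$ for every $z$, so $\M[V(u_t);t\ge1]\le\M[\alpha_{m_t}(x_t);t\ge1]$. As in (\ref{eq:gap}), $\E[\alpha_{m_t}(x_t)-V(z_t)]=\sum_{s\ge t}\beta^{s-t}\gamma_s$. Therefore
\begin{equation}\label{eq:uz}
\M[V(u_t)-V(z_t)]\le\sum_s\beta^s\gamma_s\sum_{t=1}^s\rho^t=\frac\rho{1-\rho}\sum_s\beta^s\gamma_s(1-\rho^s).
\end{equation}
Inserting (\ref{eq:uz}) in (\ref{eq:id}) and using $Q\ge V$ gives $\M[V(b_t)-V(u_t)]\le\Delta$. By (a), the linear terms of $B$ integrate to zero. Thus this inequality and (\ref{eq:uz}) give the two bounds in (c).
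\end{proof}

\subsection{Exact Finite Models}

Conversely, every quantizer yields a controller whose loss is at most its distortion. We choose the stored beliefs so that they are the true conditional laws given the memory. This is Lloyd's centroid condition \cite{Lloyd} imposed in closed loop; beliefs consistent in this sense also appear in \cite{Wilson}.

\begin{proposition}\label{prop:exact}
Let $q_1,\ldots,q_N\in\sD$, and let $\chi_1,\ldots,\chi_N$ be a continuous partition of unity on $\sZ$. There is an $N$-state controller with the following properties, where $b_t$ and $u_t$ are defined with $\rho=1$ and $S=\emptyset$. It chooses $m_t=j$ with probability $\chi_j(u_t)$, it uses the action $a^*(q_{m_t})$, and
\[
\Delta\le\M[B(u_t,q_{m_t})].
\]
\end{proposition}

\begin{proof}
Write $a^j=a^*(q_j)$, and view beliefs as vectors in $\R_+^{d+1}$. Consider the compact convex set of $v=(v_1,\ldots,v_N)$ with $v_j\in\R_+^{d+1}$ and $\sum_j\|v_j\|_1=1/(1-\beta)$. Define
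\begin{equation}\label{eq:fix}
\Psi(v)_j=\int z\chi_j(z)\,\xi(dz)+\beta\sum_i\|v_i\|_1\int u\chi_j(u)\,\eta\bigl(du\,\big|\,v_i/\|v_i\|_1,a^i\bigr),
\end{equation}
where terms with $v_i=0$ are zero. This is a continuous map of the set into itself, so it has a fixed point $v$ by Brouwer's theorem. Put $b^j=v_j/\|v_j\|_1$, or $b^j=q_j$ if $v_j=0$.

Let the controller start in $j$ with probability $\chi_j(z_0)$, use $a^i$ in memory state $i$, and move from $i$ to $j$ with probability $\chi_j(F(b^i,a^i,y))$. The equation $\Psi(v)=v$ says that $v$ solves the linear equation for the discounted occupation vector of the finite Markov chain $(x_t,m_t)$. That equation has a unique solution. Hence $b(j)=b^j$ for every memory state that is visited, and the controller has the stated form.

Let $l_j$ be the tangent plane of $V$ at $q_j$. The concave function $Q(\,\cdot\,,a^j)$ lies above $V$ and touches it at $q_j$. Any plane supporting it there also supports $V$, and so equals $l_j$. Thus $Q(\,\cdot\,,a^j)\le l_j$. By Lemma~\ref{lem:loss}-(a),(b),
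\[
\Delta\le\M[l_{m_t}(b_t)-V(u_t)]=\M[l_{m_t}(u_t)-V(u_t)]=\M[B(u_t,q_{m_t})].\qedhere
\]
\end{proof}

\begin{remark}
Consider the finite model with states $b^i$, initial law $\int\chi_i\,d\xi$, costs $\tilde c(b^i,a^i)$, and transition probabilities $\int\chi_j\,d\eta(\,\cdot\,|b^i,a^i)$. Summing the coordinates in (\ref{eq:fix}) shows that its occupation vector is $(\|v_i\|_1)_i$. Its cost therefore equals the true cost of the controller in the POMDP.
\end{remark}

\section{Quantization of the Belief Space}\label{sec:quant}

We need static quantization bounds that apply to nonsmooth functions and are stated in terms of regular sequences. Here $\varphi$ is any finite convex function on $\R^d$, and $\mu$ is a finite measure on $\sZ^\circ$ whose absolutely continuous part has density $f$. Write $|v|_A^2=v\cdot Av$. For a codebook $\mathcal Q_N\subset\sZ$, the normalized error is
\[
E_N(u)=\delta^{-2}\min_{q\in\mathcal Q_N}B(u,q).
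\]

We use three standard facts. First, Alexandrov's theorem \cite[Theorem 14.25]{Villani} gives, at almost every $z$, a second-order expansion of $\varphi$ and a first-order expansion of its subdifferential. At such an \emph{Alexandrov point},
\begin{equation}\label{eq:alex}
B(u,q)=\tfrac12|u-q|^2_{H(z)}+o\bigl(|u-z|^2+|q-z|^2\bigr).
\end{equation}
Second, by convexity, $B(u,q)$ does not decrease when $q$ moves away from $u$ along a ray. With (\ref{eq:alex}) this gives
\begin{equation}\label{eq:growth}
\inf_{q\in\sZ\setminus\{z\}}\frac{B(z,q)}{|z-q|^2}>0\quad\text{at Alexandrov points with }\det H(z)>0.
\end{equation}
Third, let $\sK$ be compact, let $A$ be positive definite, and put $s=\int_\sK(\det A)^{1/(d+2)}f^{d/(d+2)}dz$. Zador's theorem \cite[Theorem 6.2]{GL}, after a linear change of variables, states that
\begin{equation}\label{eq:zador}
\lim_{n\to\infty}n^{2/d}\min_{q_1,\ldots,q_n}\int_\sK\tfrac12\min_j|z-q_j|_A^2\,f\,dz=\frac{\kappa_d}2\,s^{\frac{d+2}d}.
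\end{equation}
To combine several sets, we use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\sum_is_i^{\frac{d+2}d}n_i^{-\frac2d}\ge\Bigl(\sum_is_i\Bigr)^{\frac{d+2}d}\Bigl(\sum_in_i\Bigr)^{-\frac2d},
\end{equation}
with equality when $n_i$ is proportional to $s_i$.

\subsection{A Lower Bound for Arbitrary Codebooks}

\begin{proposition}\label{prop:lower}
Let $G\subset\sZ^\circ$ be a Borel set of Alexandrov points with $\det H>0$ that contains Lebesgue almost all such points. For any codebooks with $|\mathcal Q_N|\le N$ and any $\theta>0$, there is a regular sequence with $0\le\psi_N\le E_N$ and
\[
\liminf_N\int_G\psi_N\,d\mu\ge\C(\varphi,\mu)-\theta.
\]
\end{proposition}

\begin{proof}
We may assume $\C(\varphi,\mu)>0$. Let $\epsilon>0$. By Lusin's theorem there are finitely many disjoint compact sets $\sK_i\subset G$ of positive Lebesgue measure, and positive definite matrices $A_i$ with $A_i\le H$ on $\sK_i$, such that the corresponding sum $\sum_is_i$ is within $\epsilon$ of the integral in (\ref{eq:C}). Add a uniform grid of at most $\epsilon N$ points to $\mathcal Q_N$, and call the result $\mathcal Q_N'$. On $\sK_i$ define
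\[
d_N(z)=\tfrac12\delta^{-2}\min_{q\in\mathcal Q_N'}|z-q|_{A_i}^2.
\]
The grid ensures that $d_N\le R$ for a constant $R$. Hence, for large $N$, different sets $\sK_i$ use different codewords, and the number used by each tends to infinity. By (\ref{eq:zador}) and (\ref{eq:holder}),
\begin{equation}\label{eq:dN}
\liminf_N\sum_i\int_{\sK_i}d_Nf\,dz\ge(1+\epsilon)^{-2/d}\,\frac{\kappa_d}2\Bigl(\sum_is_i\Bigr)^{\frac{d+2}d}.
\end{equation}

For $\epsilon'\in(0,1)$, let
\[
\psi_N(z)=\inf_{u\in\sZ}\Bigl\{\min(E_N(u),R)+\frac{R|u-z|}{\epsilon'\delta}\Bigr\}.
\]
This sequence is regular, and $0\le\psi_N\le E_N$. Fix $z\in\sK_i$. If $|u-z|>\epsilon'\delta$, the expression in braces is at least $R\ge d_N(z)$. Suppose $|u-z|\le\epsilon'\delta$, and choose $K$ so that $\frac12|v|^2_{A_i}\ge R+1$ whenever $|v|=K$. For codewords with $|q-u|\le K\delta$, (\ref{eq:alex}) gives $\delta^{-2}B(u,q)\ge d_N(z)-C\epsilon'-o(1)$. For the other codewords, monotonicity along rays and (\ref{eq:alex}) give $\delta^{-2}B(u,q)\ge R+1-o(1)$.

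Thus $\psi_N\ge d_N-C\epsilon'-o(1)$ pointwise on $\bigcup_i\sK_i$, with $C$ independent of $\epsilon'$. Choose $\epsilon$ and then $\epsilon'$ small. The claim follows from (\ref{eq:dN}) and bounded convergence.
\end{proof}

\subsection{Construction of Codebooks}

Part (a) of the next lemma is the bound of \cite{Dudley,BI}. Part (b) shows that a null set needs few codewords, even if $\varphi$ has kinks there. Both use Minty's parametrization of a monotone graph; see \cite{AA}.

\begin{lemma}\label{lem:cover}\leavevmode
\begin{itemize}
\item[(a)] For each $n$ there are at most $n$ points $q\in\sD$ with $\min_qB(\,\cdot\,,q)\le Cn^{-2/d}$ on $\sZ$.
\item[(b)] Let $\sK\subset\sZ^\circ$ be a compact null set and $\theta>0$. There is an open set $U\supset\sK$ such that, for all large $N$, some set of at most $\theta N$ points $q\in\sD$ satisfies $\min_qB(\,\cdot\,,q)\le\theta\delta^2$ on $U$.
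\end{itemize}
\end{lemma}

\begin{proof}
The map $\Pi=(\mathrm{Id}+\partial\varphi)^{-1}$ is $1$-Lipschitz on $\R^d$ and is the gradient of a convex function. For $z\in\sD$, put $w_z=z+\nabla\varphi(z)$, so that $\Pi w_z=z$. For $z,q\in\sD$,
\begin{equation}\label{eq:minty}
B(z,q)\le(z-q)\cdot(\nabla\varphi(z)-\nabla\varphi(q))\le(\Pi w_z-\Pi w_q)\cdot(w_z-w_q)\le|w_z-w_q|^2.
\end{equation}
Taking a net in the bounded set $\{w_z:z\in\sD\}$ proves (a) on $\sD$, and by continuity on $\sZ$.

For (b), the set $W=\Pi^{-1}(\sK)$ is compact. By the area formula, the symmetric matrix $D\Pi$ is singular almost everywhere on $W$. Let $s=\sqrt{\theta/2}$ and $\epsilon>0$. By Egorov's theorem there are a compact $W'\subset W$ and a bounded open $O\supset W$ such that $\mathrm{vol}(O\setminus W')\le\epsilon$ and $\Pi$ is differentiable uniformly at the points of $W'$, with singular symmetric derivative. Choose an open $O'\supset W$ whose closure lies in $O$.

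Tile $\R^d$ by cubes of side $R\delta$, where $R\ge s$, and keep those that meet $O'$. For large $N$ they lie in $O$. Cut each cube that misses $W'$ into pieces of diameter at most $s\delta$. If a cube contains a point $w_0\in W'$, cut it into rods parallel to a null vector of $D\Pi(w_0)$, with cross sections of diameter at most $s\delta$. Any two points $w,w'$ of one piece, of either kind, satisfy
\[
(\Pi w-\Pi w')\cdot(w-w')\le s^2\delta^2+o(\delta^2)\le\theta\delta^2.
\]
The number of pieces is at most $C_d\bigl(\epsilon s^{-d}+\mathrm{vol}(O)R^{-1}s^{1-d}\bigr)N$, where $C_d$ depends only on $d$. This is less than $\theta N$ if we take $\epsilon$ small and then $R$ large.

From each piece that contains some $w_q$ with $q\in\sD$, select one such $q$. The set $U=\{z\in\sZ^\circ:z+\partial\varphi(z)\subset O'\}$ contains $\sK$, and it is open because $\partial\varphi$ is upper semicontinuous. By (\ref{eq:minty}) the required bound holds on $U\cap\sD$, and hence on $U$.
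\end{proof}

\begin{proposition}\label{prop:upper}
Let $\varphi$ be strongly convex, and let $S\subset\sZ^\circ$ be a $\sigma$-compact null set carrying the singular part of $\mu$. For each $\theta>0$ there are codebooks $\mathcal Q_N\subset\sD$ with $|\mathcal Q_N|\le N$ such that:
\begin{itemize}
\item[(a)] $E_N\le R$ on $\sZ$ for a constant $R$;
\item[(b)] $\sup_{|u-z|\le K\delta}E_N(u)\to0$ for every $z\in S$ and $K>0$;
\item[(c)] some regular sequence $\psi_N\ge E_N$ satisfies $\limsup_N\int\psi_N\,d\mu\le\C(\varphi,\mu)+\theta$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix a small $\epsilon>0$. The codebook has three parts. The first consists of at most $\epsilon N$ points from Lemma~\ref{lem:cover}-(a). It gives (a), with $R$ depending on $\epsilon$.

Write $S$ as an increasing union of compact sets $S_n$. Apply Lemma~\ref{lem:cover}-(b) to $S_n$ with tolerance $1/n$, obtaining $U_n$. Let $n=n(N)\to\infty$ so slowly that the lemma applies and $U_n$ contains the $n\delta$-neighborhood of $S_n$. The resulting $o(N)$ points form the second part and give (b).

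By Lusin's theorem, choose finitely many disjoint compact sets $\sK_i\subset\sZ^\circ$ of Alexandrov points that carry all but $\epsilon/R$ of the mass of $f$, and matrices with $H\le A_i\le(1+\epsilon)H$ on $\sK_i$. Divide $(1-2\epsilon)N$ points among these sets in proportion to $s_i$, and place them optimally in (\ref{eq:zador}). By projection they may be taken in $\sZ$, and after a displacement of $o(\delta)$ in $\sD$. This is the third part. On $\sK_i$ put $d_N(z)=\frac12\delta^{-2}\min_{q\in\mathcal Q_N}|z-q|_{A_i}^2$. Then
\[
\limsup_N\sum_i\int_{\sK_i}d_Nf\,dz\le(1+\epsilon)(1-2\epsilon)^{-2/d}\,\C(\varphi,\mu).
\]

Let $\psi_N(z)=\sup_{u\in\sZ}\{E_N(u)-R|u-z|/(\epsilon'\delta)\}$. This sequence is regular, and
\[
E_N(z)\le\psi_N(z)\le\sup_{|u-z|\le\epsilon'\delta}E_N(u)\le R.
\]
By (b), $\psi_N\to0$ on $S$. On $\sK_i$ we have $\psi_N\le d_N+C\epsilon'+o(1)$ pointwise: this is trivial when $d_N>R$, and follows from (\ref{eq:alex}) otherwise. The rest of $\sZ$ contributes at most $\epsilon$ to $\int\psi_N\,d\mu$. Taking $\epsilon$ and then $\epsilon'$ small, we obtain (c) by bounded convergence.
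\end{proof}

\section{The High-Resolution Formula}\label{sec:proof}

\subsection{Discounted Cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi=-V$, and let $S$ and $\tau$ be as in Section~\ref{sec:cont}.

\emph{Upper bound.} Fix $\varepsilon,\theta>0$. The function $\varphi_\varepsilon=\varphi+\varepsilon|z|^2/2$ has divergence $B_\varepsilon(u,q)=B(u,q)+\varepsilon|u-q|^2/2$. Apply Proposition~\ref{prop:upper} to $\varphi_\varepsilon$ and $\mu^*$, obtaining codewords $q_j$ and functions $E_N\le\psi_N$. Let $\chi_j(u)$ be proportional to $\bigl(\delta^2E_N(u)+\delta^3-B_\varepsilon(u,q_j)\bigr)^+$. It is supported in the cell
\[
\mathcal T_j=\{u\in\sZ:B_\varepsilon(u,q_j)\le B_\varepsilon(u,q_i)+\delta^3\text{ for all }i\},
\]
which is convex because its defining inequalities are affine in $u$. On $\mathcal T_j$,
\begin{equation}\label{eq:cell}
\tfrac\varepsilon2|u-q_j|^2\le\delta^2E_N(u)+\delta^3,
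\end{equation}
so all cells have diameter $O(\delta)$.

Take the controller of Proposition~\ref{prop:exact}, with $u_t$ and $b_t$ as defined there. Then $u_t\in\mathcal T_{m_t}$. By convexity and Lemma~\ref{lem:loss}-(a), also $b_t\in\mathcal T_{m_t}$. Moreover,
\begin{equation}\label{eq:up}
\delta^{-2}\Delta\le\sum_t\beta^t\,\E\,\psi_N(u_t)+O(\delta).
\end{equation}
In particular $\Delta\to0$, so Lemmas~\ref{lem:tv} and~\ref{lem:smooth} apply.

We claim that, for each $t$,
\begin{equation}\label{eq:claim}
|\Lambda(u_t)-\Lambda(z_t)|\ \text{ is }O_P(\delta),\text{ and is }o_P(\delta)\text{ on }\{t\le\tau\}.
\end{equation}
This is trivial for $t=0$. Suppose it holds for $t$. Since $u_t$ and $b_t$ lie in one cell, that cell is within $O_P(\delta)$ of $z_t$, and $|b_t-z_t|=O_P(\delta)$. On $\{t<\tau\}$ we have $z_t\in S$. There, Proposition~\ref{prop:upper}-(b) and Lemma~\ref{lem:tv} show that the supremum of $E_N$ over the cell is $o_P(1)$. By (\ref{eq:cell}), $|b_t-z_t|=o_P(\delta)$ on this event. Finally,
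\[
\Lambda(u_{t+1})-\Lambda(z_{t+1})=\Lambda(b_tP_{a_t})-\Lambda(z_tP_{a_t}).
\]
The maps $z\mapsto\Lambda(zP_a)$ are Lipschitz on compact subsets of $\sZ^\circ$, uniformly in $a$, and the laws of $z_t$ are tight in $\sZ^\circ$ by Lemma~\ref{lem:tv}. This proves (\ref{eq:claim}) for $t+1$.

It follows that $\E[\psi_N(u_t)-\psi_N(z_t)]\to0$. On $\{t\le\tau\}$ this is a consequence of (\ref{eq:claim}) and regularity. On $\{\tau<t\}$, apply Lemma~\ref{lem:smooth} and let $K\to\infty$, using (\ref{eq:claim}). Lemma~\ref{lem:tv} and (\ref{eq:up}) now give
\[
\limsup_N\delta^{-2}\Delta\le\limsup_N\int\psi_N\,d\mu^*\le\C(\varphi_\varepsilon,\mu^*)+\theta .
\]
As $\varepsilon,\theta\downarrow0$, the right side tends to $\C(\varphi,\mu^*)$ by dominated convergence.

The actions of this controller are already deterministic. The $d+1$ measures $r(\,\cdot\,|x)$ have no atoms. By the Dvoretzky--Wald--Wolfowitz theorem \cite{DWW}, the randomized transition out of each memory state can be replaced by a function of $y$ with the same law under every $r(\,\cdot\,|x)$. This leaves the transition matrix of $(x_t,m_t)$ unchanged. Choosing the best $m_0$ for each $z_0$ then gives a deterministic controller whose cost is no larger.

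\emph{Lower bound.} It suffices to consider a sequence of $N$-state controllers with $\Delta=O(\delta^2)$. Fix $\rho<1$, and define $b_t$ and $u_t$ using this $\rho$ and the set $S$. Let $G$ be a Borel set of Alexandrov points in $\sZ^\circ\setminus S$ with $\det H>0$ that contains almost all such points. Apply Proposition~\ref{prop:lower} to the codebook $\{b(1),\ldots,b(N)\}$ and the measure $\mu_\rho^*=\sum_t(\rho\beta)^t\Pr\{z_t^*\in\cdot\,\}$. The first bound in Lemma~\ref{lem:loss}-(c) gives
\begin{equation}\label{eq:low}
\delta^{-2}\Delta\ge\sum_t(\rho\beta)^t\,\E[\psi_N(u_t);t\ge\tau].
\end{equation}
The second gives $\E B(z_t,u_t)=O(\delta^2)$ for each fixed $t$. By (\ref{eq:growth}) and Lemma~\ref{lem:tv}, it follows that
\begin{equation}\label{eq:tight}
\lim_{K\to\infty}\limsup_N\Pr\{z_t\in G,\ |\Lambda(u_t)-\Lambda(z_t)|>K\delta\}=0.
\end{equation}

Now $z_t\in G$ implies $t\ge\tau$. On $\{t=\tau\}$ we have $u_t=z_t$, and on $\{\tau<t\}$ we can use Lemma~\ref{lem:smooth}. Since $\psi_N\ge0$,
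\[
\E[\psi_N(u_t);t\ge\tau]\ge\E[\psi_N(z_t);z_t\in G]-C\Pr\{z_t\in G,\ |\Lambda(u_t)-\Lambda(z_t)|>K\delta\}-o(1),
\]
where $C$ does not depend on $K$. Combining this with (\ref{eq:low}), (\ref{eq:tight}), and Lemma~\ref{lem:tv}, we find
\[
\liminf_N\delta^{-2}\Delta\ge\liminf_N\int_G\psi_N\,d\mu_\rho^*\ge\C(\varphi,\mu_\rho^*)-\theta.
\]
Let $\theta\downarrow0$ and $\rho\uparrow1$. Monotone convergence completes the proof.
\end{proof}

\subsection{Average Cost}

The average cost of a policy is $\limsup_TT^{-1}\E\sum_{t<T}c(x_t,a_t)$. Let $\bar J^*$ and $\bar J_N$ be its infima over all policies and over $N$-state controllers. Call a probability measure $\Gamma$ on $\sZ\times\sA$ \emph{optimal invariant} if its $\sZ$-marginal equals $\Gamma\eta$ and $\int\tilde c\,d\Gamma=\bar J^*$.

\begin{assumption}\label{as:3}\leavevmode
\begin{itemize}
\item[(a)] All entries of the matrices $P_a$ are positive, and $\nu$ has a Lebesgue density.
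\item[(b)] All optimal invariant measures have the same $\sZ$-marginal $\bar\mu$.
\end{itemize}
\end{assumption}

We recall the vanishing discount argument under (a). By compactness, all entries of all $P_a$ are at least some $p_0>0$. Write $Q(z,a)=\tilde c(z,a)+\beta W(zP_a)$, where $W(w)$ is the expected value of $V$ after an observation made with prior $w$. The function $W$ is concave, and $\operatorname{osc}W\le\operatorname{osc}V$. Every $zP_a$ is a mixture that gives weight $p_0$ to a maximizer of $W$. Hence $\operatorname{osc}V\le\|c\|_\infty+(1-p_0)\operatorname{osc}V$, which bounds the oscillations uniformly in $\beta$. By concavity, $W$ is then uniformly Lipschitz on $\{w:\min_xw(x)\ge p_0\}$, and so $V$ is uniformly Lipschitz on $\sZ$. A subsequential limit of $V-\min V$ as $\beta\uparrow1$ is a concave Lipschitz function $h$ satisfying
\[
h(z)=\min_a\bar Q(z,a),\qquad\bar Q(z,a)=\tilde c(z,a)-\bar J^*+\int h\,d\eta(\,\cdot\,|z,a),
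\]
and each $\bar Q(\,\cdot\,,a)$ is concave.

\begin{theorem}\label{thm:avg}
Under Assumptions~\ref{as:1} and~\ref{as:3},
\[
\lim_{N\to\infty}N^{2/d}(\bar J_N-\bar J^*)=\C(-h,\bar\mu).
\]
\end{theorem}

\begin{proof}
Take $\varphi=-h$. By (\ref{eq:trans}), $\eta$ is continuous in total variation on the compact set $\sZ\times\sA$. Thus $\Gamma\mapsto\Gamma\eta$ is continuous from the weak topology to total variation. Consequently,
\begin{equation}\label{eq:inv}
\|\Gamma_N\eta-\bar\mu\|_{TV}\to0\quad\text{if every weak limit point of }\{\Gamma_N\}\text{ is optimal invariant.}
\end{equation}

The average cost of a controller is its expected cost under some stationary law of the finite chain $(x_t,m_t)$. Consider any stationary version of the controlled process, indexed by $t\in\mathbb Z$, and put $\Delta=\E c(x_t,a_t)-\bar J^*$. Let $b_t$ be the law of $x_t$ given $m_t$. Let $z_t^k$ be the filter started from $b_{t-k}$ and run for $k$ steps, put $u_t=z_t^1$, and let $z_t$ be the belief given the infinite past. Since $z_t^k$ is the law of $x_t$ given the controller's history from $m_{t-k}$ onward, stationarity gives
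\begin{equation}\label{eq:avg}
\Delta=\E[\bar Q(z_t^k,a_t)-h(z_t^{k+1})]\ge\E[h(z_t^k)-h(z_t^{k+1})],\qquad k\ge0.
\end{equation}

\emph{Upper bound.} Construct $q_j$, $\chi_j$, and $\psi_N$ as in the discounted case, now for $\varphi_\varepsilon$ and $\bar\mu$, and let $a^j$ minimize $\bar Q(q_j,\cdot\,)$. In (\ref{eq:fix}), drop the first term, set $\beta=1$, and normalize the total mass to one. A fixed point is then a stationary law of the associated controller. The argument of Proposition~\ref{prop:exact}, with the equality in (\ref{eq:avg}) for $k=0$, gives $\delta^{-2}\Delta\le\E\psi_N(u_t)+\delta$.

Let $\Gamma_N$ be the law of $(b_t,a_t)$. Then $u_t$ has law $\Gamma_N\eta$, $|u_t-b_t|=O(\delta)$, and $\int\tilde c\,d\Gamma_N\to\bar J^*$. So (\ref{eq:inv}) applies, and $\limsup_N\delta^{-2}\Delta\le\C(\varphi_\varepsilon,\bar\mu)+\theta$. Some recurrent class of $(x_t,m_t)$ has cost at most $\bar J^*+\Delta$. Since the matrices are positive and the measures $r(\,\cdot\,|x)$ are equivalent, whether a transition of this chain is possible depends only on its memory coordinates. The class is therefore the product of $\sX$ and a set of memory states. Start the controller in that set, and let $\varepsilon,\theta\downarrow0$.

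\emph{Lower bound.} Suppose $\Delta=O(\delta^2)$. Applying (\ref{eq:inv}) to the law of $(z_t,a_t)$ shows that the law of $z_t$ converges to $\bar\mu$ in total variation. A positive matrix contracts Hilbert's projective metric, and multiplication by a likelihood preserves it \cite{LO}. Hence $|z_t^k-z_t|\le C\vartheta^k$ for some $\vartheta<1$ independent of the controller. By (\ref{eq:avg}) and the tower property,
\[
\E B(u_t,b_t)\le\Delta,\qquad\E B(z_t,u_t)=\E[h(u_t)-h(z_t)]\le\inf_{k\ge1}(k\Delta+C\vartheta^k)\to0.
\]
Take $G$ and $\psi_N$ from Proposition~\ref{prop:lower} for $\bar\mu$ and the codebook of values of $b_t$. By (\ref{eq:growth}), $\Lambda(u_t)-\Lambda(z_t)=o_P(1)$ on $\{z_t\in G\}$. The estimate (\ref{eq:ac}) does not involve $\tau$, and it remains valid with $K\delta$ replaced by any sequence tending to zero. Thus
\[
\delta^{-2}\Delta\ge\E\psi_N(u_t)\ge\E[\psi_N(z_t);z_t\in G]-o(1)\ge\C(\varphi,\bar\mu)-\theta-o(1).\qedhere
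\]
\end{proof}

\section{Necessity of the Rajchman Condition}\label{sec:conv}

If $\nu$ is not Rajchman, it is correlated with arbitrarily fine lattices. A controller can tune its grid to one of them.

\begin{theorem}\label{thm:conv}
Let $d=1$, and let $r$ be any channel with mutually absolutely continuous $r(\,\cdot\,|0)$ and $r(\,\cdot\,|1)$ for which $\nu$ is not Rajchman. Take $\sA=[0,1]$ and $c(x,a)=(x-a)^2$. There are a positive invertible matrix $P_a\equiv P$, an initial law $\xi$ with a density, and a discount factor $\beta$ such that
\[
\liminf_{N\to\infty}N^2(J_N-J^*)<\C(-V,\mu^*).
\]
\end{theorem}

This POMDP satisfies all the hypotheses of case (ii) of Theorem~\ref{thm:main} except the Rajchman property. For two hidden states, therefore, the formula holds for all such POMDPs with a given channel if and only if $\nu$ is Rajchman.

\begin{proof}
\emph{Step 1: the model.} Identify $z$ with $z(1)$. Choose $P$ so that $zP$ corresponds to $p(z)=\frac12+\vartheta(z-\frac12)$, where $\vartheta\in(0,1)$ is irrational. The update for $L(y)=\ell$ is $F_\ell(z)=\Lambda^{-1}(\Lambda(p(z))+\ell)$. These are M\"obius maps, and they are uniformly Lipschitz on $[0,1]$. Given $z_0=z$, the law of $L(y_1)$ is $(1-p(z)+p(z)e^\ell)\,\nu(d\ell)$.

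There is a point $\ell_0$ such that $\nu$ is not Rajchman on any neighborhood of $\ell_0$. Otherwise $\nu$ would be a limit in total variation of finite sums of Rajchman measures. Choose $z_*\in(0,1)$ with $F_{\ell_0}(z_*)\ne z_*$. Let $I_0$ and $I_1$ be disjoint closed intervals in $(0,1)$ containing $z_*$ and $F_{\ell_0}(z_*)$, respectively, in their interiors. Define
\[
\lambda=(\Lambda\circ p)'\text{ on }I_0,\qquad\lambda=\Lambda'\text{ on }I_1,\qquad\lambda=1\text{ elsewhere},\qquad g(z)=\int_0^z\lambda .
\]
Let $\xi$ have density $f_0=\lambda^3/\int\lambda^3$, and let $f_1$ be the density of $z_1$.

We have $V=\sum_t\beta^tV_t$, where $V_t(z)=\E[z_t(1-z_t)|z_0=z]$. For $t\ge1$, $V_t$ is the integral over $y_1,\ldots,y_t$ of $\alpha_0\alpha_1/(\alpha_0+\alpha_1)$, where $\alpha_x$ is the joint density of these observations and $\{x_t=x\}$. Each $\alpha_x$ is a nonnegative combination of $p(z)$ and $1-p(z)$, so $|\alpha_x'|\le C\alpha_x$. The second derivative of the integrand is $-2(\alpha_0'\alpha_1-\alpha_0\alpha_1')^2/(\alpha_0+\alpha_1)^3$, whose absolute value is at most $C(\alpha_0+\alpha_1)$. Thus $H=-V''$ is continuous on $[0,1]$, and $2\le H\le2+C\beta$. Here and below, constants do not depend on $\beta\le1/2$.

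\emph{Step 2: the controller.} The endpoints of $I_0$ and $I_1$ divide $(0,1)$ into five intervals. On each such interval $I$, take as codewords the points with $g(q)\in s(\mathbb Z+\theta_I)$, where the step $s$ and the offsets $\theta_I$ will be chosen later. Then $N=s^{-1}\int\lambda+O(1)$. Apply Proposition~\ref{prop:exact} to the nearest neighbor partition in the coordinate $g$, made continuous within distance $s^2$ of the cell boundaries.

Put $D(v)=\operatorname{dist}(v,\mathbb Z)^2$. If $\chi_j(u)>0$, then $B(u,q_j)\le Cs^2$. If, in addition, $u\in I$ is not within $O(s)$ of an endpoint, then uniformly
\begin{equation}\label{eq:saw}
s^{-2}B(u,q_j)=\frac{H(u)}{2\lambda(u)^2}\,D\Bigl(\frac{g(u)}s-\theta_I\Bigr)+o(1).
\end{equation}
The exceptional neighborhoods have vanishing probability at times $0$ and $1$. Since $D$ has mean $1/12$, time $0$ contributes $\frac1{24}\int Hf_0\lambda^{-2}+o(1)$ to $s^{-2}\M[B(u_t,q_{m_t})]$. The times $t\ge2$ contribute $O(\beta^2)$.

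For time $1$, Lemma~\ref{lem:loss}-(a) and the inequality $\Pr\{m_0=j\}\le\M[1_{\{m_t=j\}}]$ give
\[
\E|b_0-q_{m_0}|\le\sum_j\bigl|\E[z_0-q_j;m_0=j]\bigr|+\M[|u_t-q_{m_t}|;t\ge1]\le o(s)+C\beta s.
\]
The sum is $o(s)$ because, away from the endpoints, the cells are asymptotically symmetric and $f_0$ is continuous. We may therefore replace $u_1=F_\ell(b_0)$ by $F_\ell(q_{m_0})$ on the right side of (\ref{eq:saw}). Its expectation changes by $O(\beta)+o(1)$.

\emph{Step 3: equidistribution.} Fix $\ell$, and put $T=g\circ F_\ell\circ g^{-1}$. If $z\in I_0$ and $F_\ell(z)\in I_1$, then $T(g(z))=g(z)+\ell+\text{const}$. We call these $z$ \emph{resonant}.

On the other pieces, $T'$ is irrational almost everywhere. Indeed, $T$ is piecewise analytic, so only affine pieces need attention. On each interval, $\lambda(z)\,dz$ is a rational differential. Its poles on the Riemann sphere are $p^{-1}\{0,1\}$ for $I_0$, $\{0,1\}$ for $I_1$, and $\{\infty\}$ otherwise. If $T$ is affine on a piece, then $F_\ell$ maps the poles belonging to the source interval onto those belonging to the target. Now $F_\ell(p^{-1}\{0,1\})=\{0,1\}$, while $F_\ell\{0,1\}$ lies in $(0,1)$, which contains no pole. Also $F_\ell(\infty)=\infty$ only for $\ell=0$. The only nonresonant affine pieces thus have the irrational slope $\vartheta$.

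For a block of $n$ consecutive codewords, $T(v+is)/s=T(v)/s+iT'(v)+o(1)$ for $0\le i<n$. For each integer $k\ne0$, the average $n^{-1}\sum_{i<n}\exp(2\pi\sqrt{-1}\,kiT'(v))$ tends to zero for almost every nonresonant $v$. Let $s\to0$ and then $n\to\infty$. By Weyl's criterion, the phases $g(F_\ell(q_j))/s$ are equidistributed modulo one on every nonresonant subinterval, for any choice of offsets. There, $D$ may be replaced by $1/12$.

On the resonant set, the factor $D$ equals $D(\ell/s+\theta)$, where the choice of $\theta_{I_1}$ makes $\theta$ arbitrary. Integrating over $\ell$ by dominated convergence, we obtain
\[
s^{-2}\E B(u_1,q_{m_1})=\frac1{24}\int\frac{Hf_1}{\lambda^2}+\Phi_s(\theta)+O(\beta)+o(1),
\]
where
\[
\Phi_s(\theta)=\int\Bigl(D\Bigl(\frac\ell s+\theta\Bigr)-\frac1{12}\Bigr)w(\ell)\,\nu(d\ell),\qquad
w(\ell)=\int_{I_0\cap F_\ell^{-1}(I_1)}\frac{1-p(z)+p(z)e^\ell}{\lambda(F_\ell(z))^2}f_0(z)\,dz .
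\]

\emph{Step 4: the gain.} Since $w>0$ near $\ell_0$, the finite measure $w\nu$ is not Rajchman. The periodic function $\Phi_s$ has mean zero, and its first Fourier coefficient has modulus $|\widehat{w\nu}(2\pi/s)|/(2\pi^2)$. That modulus is at most $\int_0^1|\Phi_s|\le-2\min\Phi_s$. Hence there are $c_1>0$ and a sequence $s\to0$, both independent of $\beta$, along which $\min\Phi_s\le-c_1$. With the minimizing offsets,
\begin{equation}\label{eq:gain}
\liminf_NN^2(J_N-J^*)\le\Bigl(\int\lambda\Bigr)^2\biggl(\frac1{24}\int\frac{H(f_0+\beta f_1)}{\lambda^2}-c_1\beta+O(\beta^2)\biggr).
\end{equation}

Write $H(f_0+\beta f_1)=2f_0(1+\beta k_\beta)$, where $0\le k_\beta\le C(1+f_1)$. Put $\bar\lambda=\lambda/\int\lambda$ and $c_0=(\int\lambda)^3/(12\int\lambda^3)$. The right side of (\ref{eq:gain}) is
\[
c_0\Bigl(1+\beta\int k_\beta\bar\lambda\Bigr)-c_1\beta\Bigl(\int\lambda\Bigr)^2+O(\beta^2).
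\]
On the other hand, the density of $\mu^*$ is at least $f_0+\beta f_1$. By dominated convergence,
\[
\C(-V,\mu^*)\ge c_0\Bigl(\int(1+\beta k_\beta)^{1/3}\bar\lambda\Bigr)^3=c_0\Bigl(1+\beta\int k_\beta\bar\lambda\Bigr)+o(\beta).
\]
The strict inequality follows for small $\beta$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Gaussian sensors]
Let $y_t=e(x_t)+w_t$, where the noise is nondegenerate Gaussian and $e(0),\ldots,e(d)$ are affinely independent. Then $\nu$ is a nondegenerate Gaussian law. Let $\sA$ be finite, and let $z_0$ result from a prior in $\sZ^\circ$ and one observation, so that $\mu^*$ has a positive density. By (\ref{eq:trans}), each $Q(\,\cdot\,,a)$ is real analytic on $\sZ^\circ$. Two of these functions either coincide or agree only on a null set. Theorem~\ref{thm:main} thus applies unless two actions have identical $Q$-functions.

For two states, as in the machine repair problem of \cite{SYL} with a Gaussian sensor, it gives
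\[
\lim_{N\to\infty}N^2(J_N-J^*)=\frac1{24}\biggl(\int_0^1\bigl(|V''(z)|f(z)\bigr)^{1/3}dz\biggr)^3 .
\]
The limit is positive if the matrices are invertible and no action is optimal at all beliefs. Indeed, by analyticity $V$ is then not affine, so it is an affine function minus a nonzero mixture of the functions $(z-k)^+$, $0<k<1$. After a Gaussian observation, the expectation of each of these has a positive second derivative in the prior. Hence $V''<0$ almost everywhere.
\end{example}

\begin{example}[Filtering from a scalar sensor]
Let $P_a\equiv P$ be invertible, let $\sA=\sZ$, and let $c(x,a)$ be the squared distance from $a$ to the vertex $x$. Suppose $y_t=e(x_t)+w_t$, with distinct real numbers $e(x)$ and Cauchy noise. Then $\nu$ lives on the analytic curve $L(\R)$, and it is singular for $d\ge2$. The coordinates of $L$ have distinct complex singularities, so the curve lies in no affine hyperplane. Smooth compactly supported measures on such a curve have Fourier decay \cite[Ch.~VIII]{Stein}. Hence $\nu$ is Rajchman, and Theorem~\ref{thm:main} applies for every $d$.

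The limit is again positive. The function $-V$ is strongly convex. Since the vectors $L'(y)$ span $\R^d$, each observation raises the maximal rank of $(y_1,\ldots,y_t)\mapsto z_t$ by one until it equals $d$. By analyticity, $z_d$ has a density.
\end{example}

\section{Concluding Remarks}\label{sec:conc}

For Rajchman channels, and under the stated conditions on the dynamics, the best finite-state controller has the same asymptotic loss as the best static quantizer of the optimal belief process. The future effects of a quantization error enter only through the Hessian of the value function.

The results concern finite hidden state spaces, whereas the convergence theorems of \cite{SYL} allow Borel spaces. The construction uses $V$ and $\mu^*$, so it gives a benchmark for approximation methods and does not by itself solve the POMDP. Necessity of the Rajchman condition is proved only for $d=1$. We have not determined the exact asymptotics for channels that violate it, such as finite-alphabet channels and scalar Gaussian channels with three or more states, or for models in which Assumption~\ref{as:2}-(b) fails.

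\end{document}
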